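# Secure D2D Coded Caching near the Minimum Cache Size: Boundary Keys and the Limits of Lifting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how small the caches can be in secure device-to-device (D2D) coded caching. There are $K$ users on a cycle and $N\ge3$ files. Each user caches $M$ file units, hears $h=2r$ neighbors in one delivery round, and must learn nothing about nonrequested files. Fang, Liu, and Kang proved that their lifting construction is order-optimal for $N\ge K$ and $M\ge N/h+2$. We show that every scheme needs $M\ge1+(N-2)/h-1/K$. For $r\ge3$ and $K\ge7r$, we construct a linear scheme with $M=1+\frac{2+(1+3r/K)N}{r-2}$, in which a user computes decoding keys from the broadcasts of its two farthest neighbors. For $K\ge7r$, the minimum cache size is therefore $1+\Theta(N/h)$. The ratio of our bounds on $M-1$ tends to two as $N$, $r$, and $K/r$ grow. Lifting cannot reach this order when $N\ll h$: for $N\le h$, every lift of every local kernel needs $M=1+\Omega(\sqrt{N/h})$, and so does every scheme in a fully connected network. Finally, the optimal sum load is $\Theta\big(\frac Kh(1+\frac N{M-1})\big)$ whenever $M-1\ge10\max\{N/h,\sqrt{N/K}\}$, with no assumption that $N\ge K$.

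## I. Introduction

A cache in a secure D2D network holds shares of the library, keys for decoding, and keys for the user's own broadcast. If the caches are too small, no amount of communication gives both recovery and secrecy. This paper studies that feasibility threshold on a cycle with limited reception radius.

Fang, Liu, and Kang [1] introduced the cyclic model. They run an independent shared-link scheme at each sender and combine these schemes by secret sharing. Their private coded caching (PCC) lift has the points

$$
M=1+\frac{Nu}{h-u+1}+\frac1u,\qquad R=\frac Ku,\qquad 1\le u\le h-1, \tag{1}
$$

where $R$ is the peak sum load. For $N\ge K$, they prove a factor-15 guarantee starting at $M=N/h+2$. This leaves open how much smaller the caches can be, and what happens when $N<K$. The term $1/u$ in (1) pays for the sender's keys. For $N\le h$, it keeps $M-1$ at order $\sqrt{N/h}$ or more.

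We show that this term is unavoidable for lifting but avoidable on the cycle. When $K\ge 7r$, user $v$ is the only user that hears both $v-r$ and $v+r$. If $v$ stores the few shares that these two senders use, it can extract their keys from their broadcasts. We correlate the keys so that $v$ can then compute its own decoding keys. The memory that a user spends as a sender is thus recovered as a receiver.

Our converse compares the observations of adjacent users. Given the requested files, each step along the cycle adds at most $M-1$ units of entropy on average. After $h$ steps, the accumulated observations determine the library.

### A. Contributions and Main Results

Throughout, $N\ge3$, and $M_{\min}$ denotes the smallest feasible cache size.

*The minimum cache size.* Theorem 1 gives $M_{\min}\ge1+(N-2)/h-1/K$ for every $K\ge h+1$. Hence the left endpoint $N/h+2$ of [1] can be lowered by at most $1+3/h$. Theorem 2 gives a new family of schemes for $r\ge3$ and $K\ge7r$. Corollary 1 concludes that $M_{\min}=1+\Theta(N/h)$ whenever $K\ge7r$.

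*A square-root bound for lifting.* For $N\le h$, Theorem 3 shows that the best lifted scheme has cache size $1+\Theta(\sqrt{N/h})$, whatever kernel is used. So with $K\ge7r$, a fixed $0<\varepsilon\le1$, and large $h$, caches of size $1+\varepsilon$ support $\Theta(\varepsilon h)$ files. Lifting supports only $O(\varepsilon^2h)$.

*The load for every library size.* Theorem 4 and Corollary 2 determine the optimal load within absolute constants for $M-1\ge10\max\{N/h,\sqrt{N/K}\}$. When $K\ge h^2/N$, this range begins within a constant factor of $M_{\min}-1$.

For example, take $N=10$, $h=1000$, and $K=10^5$.

| Class of schemes | Smallest cache size |
|---|---|
| PCC lift (1) | $\approx1.201$ |
| Any lift (Theorem 3) | $\ge1.135$ |
| Boundary keys (Theorem 2) | $\le1.025$ |
| Any scheme (Theorem 1) | $\ge1.008$ |

The new scheme saves memory only for small libraries, roughly $N<h$. For $N\ge K$, our contribution is the lower bound on the cache size. All converses allow nonlinear codes.

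### B. Related Work

Coded caching was introduced in [2] and extended to D2D networks in [3]. Ravindrakumar *et al.* [4] protected nonrequested files with ramp secret sharing [5] and keyed multicast packets. We use their packet structure and change the way the keys are generated. On a shared link the minimum cache size is one file, and the optimal load at that point is known [6].

Lemma 3 below is the grouped converse of Fang, Liu, and Kang [7, Theorem 2], adapted to use only nonconstant demands. The proof of Theorem 4 also borrows their comparison of two bounds on a joint cache entropy. On the cycle that comparison needs further ideas, because users hear different broadcasts and the load can concentrate on a few senders.

Obtaining privacy from partial overhearing goes back at least to Franklin and Yung [8]. Keys that cancel between the broadcasts of two neighbors also appear in secure aggregation on rings [9]. Here we use such a cancellation to replace cached decoding keys.

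### C. Full-Connectivity Specialization

For $K=h+1$, the model is that of Zewail and Yener [10], whose points are those in (1). Theorem 3 shows that these points attain the optimal order $M_{\min}-1=\Theta(\sqrt{N/h})$ for $3\le N\le h$. Thus, for the same number $h\gg N$ of neighbors, a cycle with $K\ge7r$ needs smaller caches than a fully connected network.

## II. System Model

### A. Secure Radius-Limited D2D Model

We use the model of [1]. Users are indexed by $\{0,\dots,K-1\}$ modulo $K$, where $K\ge h+1$ and $h=2r$. The files $W_1,\dots,W_N$ are independent, uniform, and of equal size. All entropies are measured in file units.

A server uses the files and independent randomness to form caches $Z_v$ with $H(Z_v)\le M$. For a public demand $\mathbf d\in[N]^K$, user $k$ broadcasts a function $X_k$ of $(Z_k,\mathbf d)$. Put $x_k=H(X_k)$. The load constraint is $\sum_kx_k\le R$ for every demand.

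The *view* of user $v$ is $V_v=(Z_v,X_{v-r},\dots,X_{v+r})$. For every user and demand, we require

$$
H(W_{d_v}\mid V_v)=0,\qquad I(W_{[N]\setminus\{d_v\}};V_v)=0. \tag{2}
$$

Let $R^\star(M)$ be the optimal load over the closure of the achievable pairs, and let $M_{\min}=\inf\{M:R^\star(M)<\infty\}$. Our lower bounds are continuous in $(M,R)$, so it suffices to prove them for exact schemes.

A scheme has *global delivery secrecy* if $(X_0,\dots,X_{K-1})$ is independent of the library for every demand. The model does not require this property, although the points (1) have it [1, Remark 2].

We will use one consequence of (2). If $Y$ is part of the views of two users $v,w$ with $d_v\ne d_w$, then

$$
I(W_{[N]};Y)=0. \tag{3}
$$

Indeed, secrecy at $w$ gives $I(W_{d_v};Y)=0$, and (2) at $v$ gives $I(W_{[N]\setminus\{d_v\}};Y\mid W_{d_v})=0$.

### B. Lifted Schemes and Known Bounds

A *local kernel* [1, Definition 1] is a shared-link scheme with $N$ files and $h$ receivers that satisfies the analogue of (2). Its receiver caches have entropy at most $M_{\rm rx}$. Its sender state has entropy at most $M_{\rm snd}$ and determines both the local library and the broadcast. These quantities are normalized by the local file size. The *lift* of the kernel [1, Theorem 1] has cache size

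$$
M=M_{\rm rx}+M_{\rm snd}/h. \tag{4}
$$

We use three further results of [1]:

- The points (1) are achievable [1, Theorem 2].
- For $N>1$ and every $M$, we have $R^\star(M)\ge K/h$ [1, Corollary 2].
- Every scheme can be made invariant under cyclic shifts of the users without changing $(M,R)$ [1, Lemma 1].

## III. Main Results

### A. The Minimum Cache Size

**Theorem 1 (Cache-size converse).** For $N\ge3$ and $K\ge h+1$,

$$
M_{\min}\ge1+\frac{N-2}h-\frac{\mathbf 1\{K\text{ odd}\}}K .
$$

**Theorem 2 (Boundary-key family).** Let $r\ge3$, $K\ge7r$, and $\beta=1+3r/K$. For every integer $1\le u<r/2$, a linear scheme achieves

$$
M=1+\frac{u+1+\beta uN}{r-2u},\qquad R=\frac Ku\cdot\frac{r-u+1}{r-2u}. \tag{5}
$$

**Corollary 1 (Order of the minimum cache size).** For $N\ge3$, $r\ge1$, and $K\ge7r$,

$$
\frac5{21}\cdot\frac Nh\le M_{\min}-1\le10\,\frac Nh .
$$

As $N$, $r$, and $K/r$ tend to infinity,

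$$
(1-o(1))\frac Nh\le M_{\min}-1\le(2+o(1))\frac Nh .
$$

### B. Limits of Lifting and Load Guarantees

**Theorem 3 (Square-root bound).** Let $3\le N\le h$ and $\lambda=(N-1)/h$. Let $q$ be the largest integer with $\lambda q(q+1)\le2$.

(a) Every lift of a local kernel has
$$M\ge1+\lambda(q+1)\ge1+\sqrt{2\lambda}-\lambda/2.$$

(b) Every scheme with global delivery secrecy, and every scheme for $K=h+1$, has
$$M\ge1+\sqrt\lambda/11.$$

Both bounds have the correct order, since one of the points (1) has $M\le1+4\sqrt{N/h}$.

We do not claim global delivery secrecy for the schemes of Theorem 2. By part (b), no scheme with $M-1=O(N/h)$ can have it once $N/h$ is small enough.

**Theorem 4 (Load converse).** For $N\ge3$, $K\ge h+1$, and every feasible $M$,

$$
R^\star(M)\ge\frac Kh\max\left\{1,\ \frac{N}{252\,\big(M-1+\sqrt{N/K}\big)}\right\}.
$$

**Corollary 2 (Order-optimal load).** Let $N\ge3$, $K\ge h+1$, and $\varepsilon=M-1\ge10\max\{N/h,\sqrt{N/K}\}$. Then

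$$
\frac Kh\max\left\{1,\frac N{278\,\varepsilon}\right\}\le R^\star(M)\le\frac Kh\max\left\{4,\frac{40N}\varepsilon\right\}.
$$

We have not optimized the constants in Theorem 4 or Corollary 2.

## IV. Secure Delivery with Boundary Keys

In this section, $r\ge3$ and $K\ge7r$. The field $\mathbb F$ is finite and has odd characteristic.

Each sender has $r$ *slots*, indexed by $j\in\{0,\dots,r-1\}$. In slot $j$, user $v$ is paired with a nearby user $\sigma_j(v)$. We need the keys heard by $v$ to be independent, except for one relation per slot that reveals the key of $\sigma_j(v)$. A linear recurrence gives this structure on a line. The main task is to make the recurrence close up on a cycle of arbitrary length $K\ge7r$.

### A. Pairings and Key Vectors

Fix $j$. Split the users into the two arcs $[0,3r+j)$ and $[3r+j,K)$. Each has length at least $3r$.

Cut the first arc at all integers congruent to $0$ or $j$ modulo $r$. Cut the second at all integers congruent to $j$ or $K$. This gives half-open intervals of length at most $r$. Let $\sigma_j$ reverse each interval, so that $\sigma_j(v)=a+a'-1-v$ on $[a,a')$. Then $\sigma_j$ is an involution, $|\sigma_j(v)-v|<r$, and modulo $r$,

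$$
\sigma_j(v)\equiv\begin{cases}j-1-v&\text{on the first arc},\\ j+K-1-v&\text{on the second arc}.\end{cases} \tag{6}
$$

**Lemma 1 (Cyclic key vectors).** For each $j$, there are vectors $\mathbf a_k^{(j)}\in\mathbb F^h$, indexed by $k$ modulo $K$, with the following properties.

(i) Any $h$ cyclically consecutive vectors form a basis.

(ii) For every $v$, there are scalars $\gamma_v$ and $\alpha_v\ne0$ such that

$$
\mathbf a^{(j)}_{v+r}+\mathbf a^{(j)}_{v-r}=\gamma_v\mathbf a^{(j)}_v+\alpha_v\mathbf a^{(j)}_{\sigma_j(v)}. \tag{7}
$$

*Proof.* We omit the index $j$. Put $T(c)=\begin{pmatrix}0&1\\-1&c\end{pmatrix}$. We first show that for each $n\ge3$ there are sequences $c^+,c^-\in\mathbb F^n$ that differ in every coordinate and satisfy

$$
T(c_n^+)\cdots T(c_1^+)=I,\qquad T(c_n^-)\cdots T(c_1^-)=-I. \tag{8}
$$

Direct multiplication gives

$$
T(0)^2=T(1)^3=(T(2)T(1))^2=-I,\qquad T(-1)^3=I,
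$$

and $T(c)T(0)T(c')=-T(c+c')$. Identities of this kind are familiar from frieze patterns [11]. They give the following choices.

| $n$ | $c^+$ | $c^-$ |
|---|---|---|
| 3 | $(-1,-1,-1)$ | $(1,1,1)$ |
| 4 | $(0,0,0,0)$ | $(1,2,1,2)$ |
| 5 | $(1,1,1,0,0)$ | $(0,0,-1,-1,-1)$ |
| 6 | $(1,1,1,1,1,1)$ | $(0,0,0,0,0,0)$ |

To pass from $n$ to $n+4$, append $(0,1,0,-1)$ to $c^+$ and $(1,0,-1,0)$ to $c^-$. Both appended products equal $I$.

Now work with integer indices. Take $\mathbf a_{-r},\dots,\mathbf a_{r-1}$ to be a basis, and define $\mathbf a_{v+r}$ by (7) for $v=0,\dots,K-1$. Each step replaces $\mathbf a_{v-r}$ by its negative plus a combination of the other current basis vectors. Hence any $h$ consecutive vectors form a basis. It remains to choose the coefficients so that $\mathbf a_{K+t}=\mathbf a_t$ for $-r\le t<r$.

Consider one arc $[A,E)$, and let $\tau$ be the reflection of the residues modulo $r$ given by (6). Let $v_1<\dots<v_n$ be the users of residue $p$ in this arc, so $n\ge3$. An interval contains at most one user of each residue, and $\sigma$ preserves the intervals. Thus $\sigma$ maps the $i$th user of residue $p$ to the $i$th user of residue $\tau(p)$. In particular, the two residues have the same $n$. Set

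$$
\gamma_{v_i}=\tfrac12(c_i^++c_i^-),\qquad \alpha_{v_i}=\tfrac12(c_i^+-c_i^-)\ne0 .
$$

Write $\mathbf y_i(p)=\mathbf a_{v_1+(i-1)r}$ for $0\le i\le n+1$, and put $\mathbf y_i^\pm=\mathbf y_i(p)\pm\mathbf y_i(\tau(p))$. Then (7) becomes

$$
\mathbf y^\pm_{i+1}=-\mathbf y^\pm_{i-1}+c_i^\pm\mathbf y^\pm_i .
$$

By (8), $(\mathbf y_n^\pm,\mathbf y_{n+1}^\pm)=\pm(\mathbf y_0^\pm,\mathbf y_1^\pm)$. Subtracting the two signs gives

$$
\big(\mathbf y_n(\tau(p)),\mathbf y_{n+1}(\tau(p))\big)=\big(\mathbf y_0(p),\mathbf y_1(p)\big).
$$

This also holds when $\tau(p)=p$. So the ordered pair of vectors with residue $p$ in $[A-r,A+r)$ reappears with residue $\tau(p)$ in $[E-r,E+r)$.

By (6), the reflections of the two arcs compose to $p\mapsto p+K$. Therefore $(\mathbf a_{K+p-r},\mathbf a_{K+p})=(\mathbf a_{p-r},\mathbf a_p)$ for $0\le p<r$, as required. ∎

### B. Share Colors

Shares are grouped into $r$ *colors*, indexed by residues modulo $r$. In slot $j$, sender $k$ uses the color $c_j(k)=k$ on the first arc and $c_j(k)=k-K$ on the second. By (6),

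$$
c_j(\sigma_j(v))=j-1-v. \tag{9}
$$

Every user therefore meets all $r$ colors in its $r$ slots.

Let $C(k)=\{c_j(k):0\le j<r\}$ be the set of colors used by sender $k$. It equals $\{k\}$ for $k<3r$, equals $\{k-K\}$ for $k\ge4r$, and is always contained in $\{k,k-K\}$. Put

$$
D(v)=C(v-r)\cup C(v)\cup C(v+r),
$$

with user indices modulo $K$. Then $D(v)=\{v\}$ for $v<2r$ and $D(v)=\{v-K\}$ for $v\ge5r$. For the other $3r$ users, $D(v)\subseteq\{v,v-K\}$. Consequently,

$$
|C(v)|\le|D(v)|\le2,\qquad \frac1K\sum_v|C(v)|\le\frac1K\sum_v|D(v)|\le\beta. \tag{10}
$$

### C. Placement, Delivery, and Secrecy

*Proof of Theorem 2.* Put $m=\binom r{u-1}$ and take $|\mathbb F|\ge rm$. A *block* is an element of $\mathbb F^u$. Each file consists of $(r-2u)m$ blocks.

*Shares.* For each file, form a polynomial of degree less than $rm$. Its lowest $2um$ coefficients are fresh uniform blocks, and its remaining coefficients are the file. Evaluate it at $rm$ distinct points. Any $2um$ evaluations are independent of the file, and all $rm$ determine it. Label the shares of $W_n$ as $S_{n,c,T}$, where $c$ is a color and $T$ is a set of $u-1$ slots.

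*Keys.* For each set $U$ of $u$ slots and each $j\in U$, draw an independent uniform seed $\xi_{U,j}\in\mathbb F^h$. Sender $k$ has the key block

$$
P_{k,U}=\big(\langle\mathbf a_k^{(j)},\xi_{U,j}\rangle\big)_{j\in U}.
$$

*Placement.* User $v$ stores:

1. all shares with a color in $D(v)$;
2. for each $j$, all shares $S_{n,c,T}$ with $c\in C(\sigma_j(v))$ and $j\in T$;
3. its own keys $P_{v,U}$ for all $U$;
4. for each $j$ and each $U\ni j$, the coordinates of $P_{\sigma_j(v),U}$ other than coordinate $j$.

*Delivery.* For every $U$, sender $k$ broadcasts

$$
X_{k,U}=P_{k,U}+\sum_{i\in U}S_{d_{\sigma_i(k)},\,c_i(k),\,U\setminus\{i\}} .
$$

It can form this packet from items 1 and 3.

*Decoding.* By item 1, user $v$ knows every share term in the packets of $v-r$ and $v+r$. It therefore learns all keys of these two senders.

Fix $j$ and $U\ni j$, and put $k=\sigma_j(v)$. Equation (7) and item 3 give coordinate $j$ of $P_{k,U}$. Item 4 gives the remaining coordinates. The terms of $X_{k,U}$ with $i\ne j$ are stored by item 2, because $j\in U\setminus\{i\}$. Since $\sigma_j(k)=v$, the user obtains $S_{d_v,c_j(k),U\setminus\{j\}}$.

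As $U$ varies, it obtains all requested shares of color $c_j(k)$ whose index set omits $j$. It has cached the others. By (9), it thus recovers every share of $W_{d_v}$.

*Secrecy.* Exactly $m(u-1)/r$ of the sets $T$ contain a given slot. By (10), the number of shares that user $v$ stores per file is at most

$$
|D(v)|\,m+\frac{m(u-1)}r\sum_j|C(\sigma_j(v))|\le2um. \tag{11}
$$

The files are encoded independently. Hence the cached shares of the nonrequested files are independent of those files.

For $k\in[v-r,v+r]$, call the pair $(k,U)$ *open* if $k\in\{v-r,v,v+r\}$ or if $k=\sigma_j(v)$ for some $j\in U$. Call it *closed* otherwise.

By Lemma 1(i), the keys $P_{k,U}$ with $v-r\le k<v+r$ are independent and uniform. By (7), each $P_{v+r,U}$ is a function of the open keys among them. The closed keys are therefore jointly uniform and independent of the open keys, the shares, and the files. So the closed packets are independent of the library and of the rest of the view.

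Every share term in an open packet is either cached by $v$ or a share of $W_{d_v}$. Thus the cache and the open packets are functions of the open keys, the cached shares, and the shares of $W_{d_v}$. These variables are jointly independent of the nonrequested files. This proves (2).

*Memory and load.* Items 3 and 4 together occupy at most

$$
\binom ru+r\binom{r-1}{u-1}\frac{u-1}u=u\binom ru=(r-u+1)m
$$

blocks. Each $\sigma_j$ is a bijection, so (10) shows that the left side of (11) has average at most $\beta um$ over the users.

Split each file into $K$ parts, and apply the $K$ rotations of the scheme to these parts with independent randomness. Secrecy is preserved, and every user now has the average memory. Hence the scheme meets the budgets

$$
M=\frac{r-u+1+\beta uN}{r-2u},\qquad R=\frac{K\binom ru}{(r-2u)m},
$$

which equal (5). ∎

**Example 1 (A binary instance).** The construction simplifies for suitable $K$. Take $r=8$, $K=48$, and $N=3$, with seven-bit files. Write $v=8i+p$ with $0\le p<8$, and let $\sigma_j(v)=8i+(p\oplus j)$ for $j=1,\dots,7$.

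Draw independent uniform key bits $P_{v,j}$ for $0\le v<16$, and extend them by

$$
P_{v+8,j}=P_{v-8,j}+P_{\sigma_j(v),j}\pmod2 .
$$

Three applications give $P_{v+24,j}=P_{\sigma_j(v),j}$, so the keys have period 48. The shares of file $n$ are a uniform bit $S_{n,0}$ and the bits $S_{n,p}=S_{n,0}+W_{n,p}$ for $1\le p\le7$.

User $v=8i+p$ stores the three shares $S_{n,p}$ and its seven key bits. It broadcasts $P_{v,j}+S_{d_{\sigma_j(v)},p}$ for each $j$. The users $v\pm8$ use the same shares as $v$, so $v$ extracts their keys. It then computes each $P_{\sigma_j(v),j}$ and obtains its seven missing shares. All other bits that it hears from its neighbors are masked by independent keys.

This gives $(M,R)=(10/7,48)$. For these parameters, the points (1) need $M\ge19/10$. Theorem 3(a), with $q=3$, shows that every lift needs $M\ge3/2$.

## V. Converse Bounds

### A. Adjacent Views

**Lemma 2 (One step along the cycle).** For every demand, every user $v$, and $s\in\{1,-1\}$,

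$$
H(V_v\mid V_{v-s},W_{d_v})\le M-x_v+x_{v+sr}-\mathbf 1\{d_v\ne d_{v-s}\}. \tag{12}
$$

If all adjacent users request different files, then with $\varepsilon=M-1$,

$$
|x_{v+r}-x_v|\le\varepsilon,\qquad H(V_v\mid V_{v-1},W_{d_v})\le2\varepsilon. \tag{13}
$$

*Proof.* The view $V_{v-s}$ contains $X_v$ and all other broadcasts in $V_v$, except possibly $X_{v+sr}$. Since $X_v$ is a function of $Z_v$,

$$
H(V_v\mid V_{v-s})\le H(Z_v\mid X_v)+x_{v+sr}\le M-x_v+x_{v+sr}.
$$

If $d_v\ne d_{v-s}$, then (2) gives $I(V_v;W_{d_v}\mid V_{v-s})=H(W_{d_v}\mid V_{v-s})=1$. This proves (12).

The left side of (12) is nonnegative. Applying this at $v$ with $s=1$, and at $v+r$ with $s=-1$, gives the first part of (13). Substituting that bound into (12) gives the second. ∎

*Proof of Theorem 1.* Let the users request files 1 and 2 alternately. If $K$ is odd, exactly one adjacent pair has equal requests.

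Fix $i$. By (2), $(V_i,W_1,W_2)$ is independent of $W_3,\dots,W_N$. The views $V_i,\dots,V_{i+h}$ contain the caches of user $i+r$ and all its neighbors. These caches determine the view of user $i+r$ under every demand, and hence determine the library. Therefore

$$
N-2\le H(V_{i+1},\dots,V_{i+h}\mid V_i,W_1,W_2)\le\sum_{v=i+1}^{i+h}H(V_v\mid V_{v-1},W_{d_v}).
$$

Apply (12) and sum over all $i$. The terms $x_v$ and $x_{v+r}$ cancel around the cycle, leaving

$$
K(N-2)\le h\big(K(M-1)+\mathbf 1\{K\text{ odd}\}\big). \qquad\blacksquare
$$

### B. The Square-Root Bound

The next lemma adapts the grouped converse of [7].

**Lemma 3 (Groups of receivers).** Let $b=N-1$. Select $bq$ receivers from a network with at least $bq+1$ receivers, and suppose that their caches $C_i$ have entropy at most $1+\varepsilon$. Suppose that for every nonconstant demand there is a variable $X$, independent of the library, such that each selected receiver decodes from $(C_i,X)$.

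Consider the demand in which the selected receivers request file 1 and all others request file 2. If each selected receiver decodes from $(C_i,Y)$ under this demand, where $Y$ is a function of $X$, then $\varepsilon\ge0$ and

$$
H(Y)+1\ge bq\left(1-\frac{q+1}2\,\varepsilon\right). \tag{14}
$$

*Proof.* Decoding and independence give $H(C_i\mid X,W_{d_i})=H(C_i\mid X)-1\le\varepsilon$. In particular, $\varepsilon\ge0$. The same bound holds with $Y$ in place of $X$.

Divide the selected receivers into groups $G_0,\dots,G_{q-1}$ of size $b$. For each $l$, let $G_l$ request files $2,\dots,N$, and let everyone else request file 1. Write $G_{<l}$ for the union of the earlier groups. Then

$$
H(C_{G_l}\mid C_{G_{<l}})\ge H(W_2,\dots,W_N\mid C_{G_{<l}},X,W_1)\ge b-lb\varepsilon .
$$

Summing over $l$, the joint entropy of the selected caches is at least $bq-b\varepsilon q(q-1)/2$. Under the demand in the statement, the same entropy is at most $H(Y,W_1)+bq\varepsilon$. Comparing the two bounds gives (14). ∎

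*Proof of Theorem 3.* Put $b=N-1$. Since $\lambda<1$, we have $q\ge1$. Also $bq\le h-1$. For $q=1$ this follows from $N\le h$, and for $q\ge2$ it follows from $bq\le2h/(q+1)$. The maximality of $q$ gives

$$
q+\tfrac32>\sqrt{2/\lambda}. \tag{15}
$$

(a) Apply Lemma 3 to the kernel, with $M_{\rm rx}=1+\varepsilon$ and with $Y=X$ its broadcast. The required independence follows from (3). The sender state determines the local library and $Y$, so $M_{\rm snd}\ge N+H(Y)$. By (4) and (14),

$$
M\ge1+\lambda(q+1)+\varepsilon\left(1-\frac{\lambda q(q+1)}2\right)\ge1+\lambda(q+1).
$$

The second bound in (a) follows from (15).

(b) Let $X$ be the tuple of all broadcasts and $\varepsilon=M-1$. For nonconstant demands, $X$ is independent of the library, either by assumption or by (3) when $K=h+1$. Hence $H(Z_k\mid X_k)\ge H(Z_k\mid X)\ge1$, which gives $x_k\le\varepsilon$ for every $k$.

Select $bq$ consecutive users, and let $Y$ consist of the broadcasts in their views. There are at most $h+bq\le2h$ such broadcasts, so $H(Y)\le2h\varepsilon$. Since $bq(q+1)/2\le h$, inequality (14) gives

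$$
3h\varepsilon\ge bq-1\ge bq/2 .
$$

Using $q\ge\frac25(q+\frac32)$ and (15), we obtain $\varepsilon\ge\lambda q/6\ge\sqrt{2\lambda}/15>\sqrt\lambda/11$.

Finally, take $u=\lfloor\sqrt{h/N}\rfloor$ in (1). Then $1\le u\le r$, and $M-1\le2Nu/h+1/u\le4\sqrt{N/h}$. ∎

### C. The Load Converse

Theorem 4 uses a similar comparison of cache entropies without assuming global delivery secrecy. The broadcasts at the edge of a user block must now be charged explicitly. A scheme could concentrate its load on exactly those senders.

The first inequality in (13) limits this concentration, because senders at distance $r$ have nearly equal loads. Appendix A chooses a demand with many test blocks whose translates by multiples of $r$ are disjoint. One of these blocks must have a lightly loaded boundary.

## VI. Conclusion

For $N\ge3$ and $K\ge7r$, secure D2D caching on a cycle has minimum cache size $1+\Theta(N/h)$. For $N\le h$, lifting, full connectivity, and global delivery secrecy each lead to $1+\Theta(\sqrt{N/h})$. The saving comes from keys that only one user can compute from what it overhears.

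We have not closed the asymptotic factor of two in $M_{\min}-1$. The order of $M_{\min}-1$ also remains open for $h+1<K<7r$ and $N\ll h$. The order of the load remains open when $N/h\ll M-1\ll\sqrt{N/K}$, a range that is empty for $K\ge h^2/N$.

## Appendix A: Proof of Theorem 4

Take a scheme that is invariant under cyclic shifts. Put

$$
\varepsilon=M-1,\qquad \rho=R/K,\qquad b=N-2,\qquad \delta=\varepsilon+\sqrt{N/K},\qquad L=\lfloor1/(6\delta)\rfloor .
$$

Theorem 1 gives $\varepsilon>0$ and $\delta\ge b/h$. We know that $h\rho\ge1$, and we must prove $h\rho\ge N/(252\delta)$.

*Case $L\le1$.* Here $\delta>1/12$, so $M<13\delta$. Put $s=\lfloor N/(2M)\rfloor$. Any $h+1$ consecutive caches determine the library, so $N\le(h+1)M$ and $s\le r$.

Suppose that $s\ge1$, and put $p=\lceil N/s\rceil\le3N/(2s)$. Consider the $p$ demands

$$
d_v=1+\big((v+ts)\bmod N\big),\qquad 0\le v<K,\quad 0\le t<p .
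$$

Each of the $K-s+1\ge K/2$ blocks $[i,i+s)\subseteq[0,K)$ requests every file across these demands. Its caches hold at most $N/2$ units. So the broadcasts that reach it from outside carry at least $N/2$ units in total.

Each sender reaches at most $h$ of the blocks from outside. Summing over the blocks gives $KN/4\le phR$, and hence $h\rho\ge s/6$. This bound is trivial for $s=0$. Together with $h\rho\ge1$, it gives

$$
7h\rho\ge s+1>\frac N{2M}>\frac N{26\delta},
$$

which suffices.

*Case $L\ge2$.* Put $\ell=Lb$. Then $\ell\le b/(6\delta)\le r/3$. Let $g$ be the joint entropy of $\ell$ consecutive caches. By shift invariance, it does not depend on their position.

**Upper bound on $g$.** Choose a demand using only files 1, 2, and 3 in which adjacent requests differ. Then

$$
g\le H(V_i,W_1,W_2,W_3)+\sum_{v=i+1}^{i+\ell-1}H(V_v\mid V_{v-1},W_{d_v}).
$$

The first term is at most $M+2+\sum_{0<|k-i|\le r}x_k$. Apply (12) and average over $i$ to obtain

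$$
g\le h\rho+3+\ell\varepsilon. \tag{16}
$$

**The test demand.** Put $J=\min\{L,\lfloor K/r\rfloor\}$. Call $[ir,(i+1)r)$ *row* $i$. Use the first $J\lfloor K/(rJ)\rfloor\ge K/(2r)$ rows, divided into batches of $J$ consecutive rows. In row $i$, mark the blocks

$$
ir+t\ell+(i\bmod J)\,b+[0,b),\qquad 1\le t\le\lfloor r/\ell\rfloor-1 .
$$

Each marked block lies in its row and is immediately preceded by at least $\ell-b\ge1$ unmarked users. Since $r/\ell\ge3$, there are at least

$$
\frac K{2r}\cdot\frac r{2\ell}=\frac K{4\ell}
$$

marked blocks.

Let each marked block request the files $3,\dots,N$. Let each maximal run of unmarked users request files 1 and 2 alternately. Adjacent requests then differ, so (13) applies. Write $x(B)=\sum_{k\in B}x_k$ for this demand.

**A lightly loaded boundary.** Translate each marked block by multiples of $r$ into all $J$ rows of its batch. These copies are pairwise disjoint. Indeed, within one row they have distinct offsets $t\ell+t'b$ with $0\le t'<J\le L$.

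There are at least $JK/(4\ell)$ copies. So some copy $B'$ of some marked block $B$ has $x(B')\le4\ell\rho/J$. The block $B+r$ is obtained from $B'$ by at most $J$ shifts of length $r$. By (13),

$$
x(B+r)\le\frac{4\ell\rho}J+Jb\varepsilon. \tag{17}
$$

**Lower bound on $g$.** Let $A$ consist of the $\ell-b$ users immediately before $B$. They request only files 1 and 2. The first view in $A$, together with $W_1$ and $W_2$, is independent of the other files. By (13), each further view adds at most $2\varepsilon$ units of entropy. Hence

$$
H(W_3,\dots,W_N\mid V_A,W_1,W_2)\ge b-2(\ell-b)\varepsilon .
$$

Every broadcast heard in $B$ is contained in $(V_A,X_{B+r})$. These variables and $Z_B$ therefore determine $W_3,\dots,W_N$. It follows that

$$
H(Z_B\mid Z_A)\ge H(Z_B\mid V_A,W_1,W_2,X_{B+r})\ge b-2(\ell-b)\varepsilon-x(B+r).
$$

Split $\ell$ consecutive caches into $L$ blocks of size $b$. The chain rule, shift invariance, and the fact that conditioning reduces entropy give $g\ge L\,H(Z_B\mid Z_A)$. With (17) and $J\le L$,

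$$
g\ge\ell-(3L-2)\ell\varepsilon-\frac{4\ell L}J\rho. \tag{18}
$$

**Comparison.** Since $L\varepsilon\le1/6$, inequalities (16) and (18) give

$$
h\rho+3+\frac{4\ell L}J\rho\ge\frac\ell2 .
$$

If $J=L$, then $\ell L/J=\ell\le h/6$. Otherwise $J=\lfloor K/r\rfloor\ge K/h$. Since $\ell L=L^2b\le N/(36\delta^2)\le K/36$, we then have $\ell L/J\le h/36$.

In both cases, $\frac53h\rho+3\ge\ell/2$. Using $h\rho\ge1$, we obtain $h\rho\ge3\ell/28$. Finally, $L\ge2$ implies $L\ge1/(9\delta)$, and $b\ge N/3$. Thus $h\rho\ge N/(252\delta)$. ∎

## Appendix B: Proofs of Corollaries 1 and 2

Let $\varepsilon\ge10N/h$, and assume that $K\ge7r$ or $\varepsilon\ge10\sqrt{N/K}$. We claim that

$$
R^\star(1+\varepsilon)\le\frac Kh\max\left\{4,\frac{40N}\varepsilon\right\}. \tag{19}
$$

Put $u=\lfloor\min\{\varepsilon h/(10N),r\}\rfloor\ge1$. Then $u\ge\min\{\varepsilon h/(20N),r\}$. It therefore suffices to achieve load $2K/u$ with memory $1+\varepsilon$.

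If $K\ge7r$ and $u\le r/4$, use Theorem 2. Since $\beta\le10/7$ and $N\ge3$, it gives

$$
M-1\le\frac{2uN}r\left(\frac23+\frac{10}7\right)\le\varepsilon,\qquad R\le\frac{2K}u .
$$

Otherwise use (1), which gives $R=K/u$ and $M-1\le2Nu/h+1/u\le\varepsilon/5+1/u$. There are two cases.

- If $u>r/4$, then $1/u<8/h\le4\varepsilon/5$.
- If $u\le r/4$, then $K<7r$, so $\varepsilon^2\ge100N/K\ge200N/(7h)$. Hence $1/u\le20N/(\varepsilon h)\le7\varepsilon/10$.

This proves (19).

For Corollary 1, take $\varepsilon=10N/h$ in (19) to get the upper bound. Since $1/K\le2/(7h)$, Theorem 1 gives

$$
M_{\min}-1\ge\frac{N-16/7}h\ge\frac{5N}{21h}.
$$

The asymptotic bounds follow from Theorem 1 and from Theorem 2 with $u=1$.

For Corollary 2, the upper bound is (19). The lower bound follows from Theorem 4 and $\varepsilon+\sqrt{N/K}\le1.1\,\varepsilon$. ∎
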